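# Multi-armed Bandits: The Price of Steady Exploration under Unknown Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$-armed bandits with independent bounded losses, whose means are moved by an oblivious adversary over a known horizon $T$. To adapt to an unknown variation, Anava and Karnin pull a seemingly bad arm throughout a *bin* of consecutive rounds, and the later optimal algorithms use similar bursts. We ask what a *steady* player can achieve. In a stationary environment, such a player spends at most $\rho$ of conditional expected regret on clearly bad arms in each late round.

We prove matching lower and upper bounds, up to logarithms, for all $k/T\le\rho\le\sqrt{k/T}$, all $p>0$, and all $p$-variation budgets $1\le V\le T/k$. For the usual variation ($p=1$), bursts are unnecessary: one algorithm has near-optimal dynamic regret and, in stationary environments, expected regret $\tilde O(\sqrt{k/t})$ in every round $t$. This case is critical in two ways. Already for two arms, steadiness has a polynomial price for every $p<1$, and also for $p=1$ once $\rho$ is polynomially below $T^{-1/2}$.

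## 1 Introduction

In the Multi-Armed Bandit (MAB) problem, a player repeatedly picks one of $k$ arms and sees only that arm's loss. When the mean losses $\mu_t\in[0,1]^k$ change over time, the natural benchmark is the best arm of each round. The difficulty of competing with it is commonly measured by the *variation*

$$\mathcal V_T=\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty .$$

Besbes, Gur and Zeevi [5] showed that the optimal regret is $\tilde\Theta((k\mathcal V_T)^{1/3}T^{2/3})$ for a known budget $1\le\mathcal V_T\le T/k$. Anava and Karnin [2] obtained $\tilde O(T^{0.771}+T^{0.82}\mathcal V_T^{0.18})$ for two arms without this knowledge, and later work reached the optimal rate [7, 15, 16].

All of these adaptive algorithms re-examine discarded arms in bursts, called bins in [2] and replays afterwards. They therefore keep returning to stretches of poor play, even if the environment never changes. Can the result of [2] be improved to the optimal rate with the bursts removed? We show that it can, and we determine what it costs to ask for more.

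**Theorem** (Informal). *Consider an oblivious adversary, independent losses in $[0,1]$ and a known horizon, and ignore logarithmic factors.*

1. *One algorithm has regret $\sqrt{kT}+(k\mathcal V_T)^{1/3}T^{2/3}$ without knowing $\mathcal V_T$. In stationary environments, with high probability, its conditional expected regret is at most $\sqrt{k/t}$ in every round $t$.*
2. *For two arms, suppose that in stationary environments each late round may spend at most $\rho\in[2/T,\sqrt{2/T}]$ on a clearly bad arm. Then the optimal regret under $\mathcal V_T\le V$, for $1\le V\le T/2$, is $\min\{T,(VT/\rho^2)^{1/3}\}$.*
3. *For two arms, $\rho=\sqrt{2/T}$ and $0<p<1$, the optimal regret under $\sum_t\|\mu_t-\mu_{t-1}\|_\infty^p\le1$ is $T^{\frac{1+3p}{2+4p}}$. This exceeds the unrestricted minimax rate $T^{\frac{1+p}{2+p}}$.*

All three statements are cases of one formula, given in Section 2.

### 1.1 Model and Motivation

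Let $k\ge2$ and $T\ge\max\{k,16\}$. The adversary fixes in advance the laws of independent loss vectors $\ell_1,\dots,\ell_T\in[0,1]^k$ with means $\mu_t$. In round $t$ the player pulls an arm $i_t$ and observes $\ell_t(i_t)$. Her regret is

$$\mathcal R_T=\sum_{t=1}^T\Big(\mu_t(i_t)-\min_i\mu_t(i)\Big).$$

For $p>0$, the *$p$-variation* is

$$\mathcal V^{(p)}=\max_{t_0<t_1<\cdots}\ \sum_j\|\mu_{t_j}-\mu_{t_{j-1}}\|_\infty^p .$$

For $p\le1$ the maximum is attained by taking all rounds, so $\mathcal V^{(1)}=\mathcal V_T$.

An environment is *stationary* if the loss vectors are identically distributed. Its gaps are $\Delta(i)=\mu(i)-\min_{i'}\mu(i')$. Let $\pi_t$ be the conditional law of $i_t$ given everything before round $t$, including the player's earlier coin tosses.

Our second performance measure is the cost of $\pi_t$ in stationary environments. It matters when each round serves a different customer or patient, since low total regret does not protect someone who arrives during a burst. We seek guarantees of the following kind:

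> *If nothing changes, then every late round is played nearly optimally in expectation. If something does change, then the player still competes with the optimal sequence.*

### 1.2 Our Techniques

The two calculations below are heuristic. The proofs are in the appendices.

**Hiding from a steady player.** Anava and Karnin [2, Example 2] observed that a mean which is redrawn in every round is invisible through Bernoulli feedback, at the cost of linear variation. Against a steady player, far fewer redraws suffice.

**Example 1.** *Arm 1 has loss $3/8$, and arm 2 is Bernoulli with mean $1/2$. Cut time into windows of length $L$. In a random fraction $q$ of the windows, move the mean of arm 2 to $1/4$ or $3/4$ by a fair coin. The variation is $V\approx qT/L$, and staying with arm 1 costs about $qT$.*

*One sample from a window reveals nothing, while two samples have correlation of order $q$. Sampling at rate $\rho$ yields about $\rho^2LT$ such pairs. When windows receive few samples, the drift therefore stays hidden as long as $q^2\rho^2LT\ll1$. Eliminating $L$ gives regret $(VT/\rho^2)^{1/3}$.*

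**Collisions in place of bins.** At $\rho=T^{-1/2}$ this bound equals $V^{1/3}T^{2/3}$, which every player must pay anyway. So samples that land close together by chance might be just enough to replace bins. The tests of [2] inspect one segment average at a time. Our test instead adds up products of nearby samples over all windows, and it works even when most windows contain no sample. With $k$ arms, each window directs its samples at one random arm, which keeps collisions frequent.

**Example 2.** *Scale the gap and the perturbations of Example 1 by $h$. The player can now sample at rate $\rho/h$, the correlation becomes $qh^2$, and the $p$-variation is $V\approx qTh^p/L$. The same calculation gives regret $(VTh^{1-p}/\rho^2)^{1/3}$.*

Larger changes thus help the adversary exactly when $p<1$.

### 1.3 Related Work

Optimal adaptation to unknown non-stationarity was achieved by Auer, Gajane and Ortner [4] for the number of changes, and by Chen et al. [7] for the variation. Wei and Luo [16] and Suk and Kpotufe [15] generalized these results. All use randomly scheduled exploration phases of many lengths. Change-detection methods with evenly spread exploration [6, 10] have guarantees for changes that are detectable and well separated. We know of no earlier algorithm that attains the optimal variation rate without bursts.

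Liu et al. [12] introduced the *uniform last-iterate* guarantee for stationary problems. For bandits it bounds the gap of the arm actually played, which forbids revisiting a bad arm. We impose the analogous requirement on the distribution $\pi_t$.

Earlier trade-offs between stationary and non-stationary performance constrain the *cumulative* stationary regret [9, 13, 17], and the one in [13] uses an adaptive adversary. The term $k/\rho$ in our lower bound follows the argument of Garivier and Moulines [9]. The term $\Phi$ below is the new one.

**Origins of our tools.** Quadratic statistics and random-sign alternatives are classical in nonparametric testing [11], and collisions are used in the same way in distribution testing [14]. Sampling in inverse proportion to estimated gaps goes back to Abe and Long [1]. Restarting only after a test certifies variation is the scheme of [2].

## 2 Competing Steadily with Optimal Sequences

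Put $\tau=20\log T$ and $\varepsilon_t=C_0\sqrt{k\log(T)/t}$, where $C_0\ge1$ is an absolute constant fixed in Lemma B.2. Up to the logarithm, $\varepsilon_t$ is the smallest gap that can be resolved in $t$ rounds.

**Definition 2.1** (steady). *A player is $\rho$-steady if in every stationary environment, with probability at least $0.9$,*

$$\sum_{i:\,\Delta(i)>\varepsilon_t}\pi_t(i)\Delta(i)\le\rho\qquad\text{for all }t>T/2 .$$

Given $p$, $V$ and $\rho$, define

$$\alpha=\Big(\frac{kV}{T}\Big)^{\frac1{p+2}},\qquad B(h)=\min\Big\{hT,\ \frac{V}{\rho h^p},\ \Big(\frac{k^2VTh^{1-p}}{\rho^2}\Big)^{1/3}\Big\},\qquad \Phi=\sup_{0<h\le1}B(h),$$

and

$$R^*(p,V,\rho)=\min\{T,\ \alpha T+k/\rho+\Phi\}.$$

We write $x\lesssim y$ for $x\le C_p(\log T)^Cy$, where $C$ is absolute and $C_p$ depends only on $p$. The notations $\tilde O$ and $\tilde\Theta$ hide the same factors.

For $1\le V\le T/k$, the unrestricted minimax regret is $\tilde\Theta(\alpha T)$. The lower bound is Lemma C.1. For the upper bound, start a new segment whenever the means have moved by $\alpha$ within the current one. There are $S\le1+V/\alpha^p$ segments, and playing the initially best arm of each has regret at most $2\alpha T$. EXP3.S tuned to this bound on $S$ [3] competes with that sequence at an additional cost of $\tilde O(\alpha T)$.

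### 2.1 A Statistical Test Based on Collisions

The test receives independent variables $Y_1,Y_2,\dots$, at most $T$ of them, with

$$|Y_t|\le1,\qquad \mathbb EY_t=rf_t,\qquad |f_t|\le1,\qquad \mathbb EY_t^2\le r .$$

Here $r\in(0,1]$ is a sampling rate, and $f_t$ is the deviation of a mean from its reference value.

> **TEST 1.** **Input:** the rate $r$, a length $L\ge2$, and a tolerance $\delta$.
>
> Put $s=rL$ and $\gamma=C_2\tau^3$, where $C_2$ is a large absolute constant. Cut the sequence into windows of length $L$. For window $b$, compute
> $$W_b=\Big(\sum_{t\in b}Y_t\Big)^2-\sum_{t\in b}Y_t^2 .$$
> A set $J$ of $m$ windows *passes* if $\sum_{b\in J}W_b\le\gamma(s\sqrt m+1)+2ms^2\delta^2$.
>
> **Output:** after each window, report *non-stationary* unless both that window alone and the set of all windows so far pass.

Let $a_b$ be the average of $f_t$ over window $b$, and let $o_b$ be its maximum minus its minimum there.

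**Claim 2.2.** *Fix a set $J$ of $m\ge1$ windows. With probability at least $1-8Te^{-\tau}$, both of the following hold.*

1. *If $|f_t|\le\delta$ throughout $J$, then $J$ passes.*
2. *If $J$ passes, then*
$$\sum_{b\in J}a_b^2\le8\gamma\Big(\frac{\sqrt m}{s}+\frac1{s^2}\Big)+8m\delta^2+\frac4L\sum_{b\in J}o_b^2 .\tag{1}$$

The proof is in Appendix A. The claim allows $s\ll1$.

### 2.2 Algorithm and Analysis

The algorithm works in *blocks*, each divided into *phases* of growing length. A phase compares the environment with a reference vector $\theta$ estimated in the previous phase.

Most rounds are delegated to Successive Elimination (SE) [8]. We use one property of SE [12, Section 3.1]. In a stationary environment, with probability at least $1-\zeta$, for every $m$ the $m$-th arm it plays has gap $O(\sqrt{k\log(km/\zeta)/m})$.

> **Algorithm 1.** **Input:** $k,T,\rho$.
>
> Put $C_1=\max\{2^{16},16C_0^2\}$, $M=\lceil\log_2T\rceil^2$ and $\kappa_1=\rho^2T/(6C_1k\tau)$.
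>
> **In each block:** let $\kappa=\kappa_1$ if this is the first block, and $\kappa=1$ otherwise. Set $n_0=\lceil C_1k\tau/\kappa\rceil$ and $\theta=0$, and start a fresh copy of SE.
>
> **In each phase** $j=0,1,\dots$, put
> $$\lambda=2^{-j},\quad n=4^jn_0,\quad\beta=\kappa\lambda,\quad g(i)=\theta(i)-\min_{i'}\theta(i'),\quad w(i)=\max\{g(i),\lambda\}.$$
>
> **(Monitors)** There is a monitor for each pair $(h,L)$ of powers of two with $512\lambda\le h\le1$ and $16\le L\le T$. It runs TEST 1 with $r=\beta/(4Mh)$, length $L$ and $\delta=\sqrt{\lambda h}$. For each of its windows it draws an independent uniform *target* from $\{i:g(i)\le h\}$.
>
> **(Rounds)** In each of the $n$ rounds, use fresh randomness to select exactly one of the following options.
>
> 1. For each arm $i$, with probability $e(i)=\beta/(4kw(i))$: pull $i$ and record its loss.
> 2. For each monitor, with its probability $r$: pull its target $I$ and give it $Y_t=\ell_t(I)-\theta(I)$.
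> 3. Otherwise: if the next arm of SE has $g\le\lambda$, pull it and give the loss to SE. If not, overrule SE and pull an arm with $g=0$.
>
> Every monitor that was not selected receives $Y_t=0$. If a monitor reports *non-stationary*, end the block.
>
> **(Update)** After $n$ rounds, set $\theta(i)$ to the sum of the losses recorded for $i$ in this phase, divided by $ne(i)$ and capped at $1$.

There are at most $M$ monitors, so option 3 has probability at least $1/2$. The algorithm uses neither $p$ nor the variation.

**Theorem 2.3.** *Let $k/T\le\rho\le\sqrt{k/T}$. With probability at least $1-1/T$, Algorithm 1 satisfies*

$$\mathcal R_T\lesssim R^*(p,\mathcal V^{(p)},\rho)\qquad\text{for all }p>0 .$$

*In a stationary environment, with probability at least $1-1/T$,*

$$\sum_{i:\,\Delta(i)>\varepsilon_t}\pi_t(i)\Delta(i)\le\rho\sqrt{T/(2t)}\qquad\text{for all }t\le T.\tag{2}$$

*In particular, the algorithm is $\rho$-steady.*

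*Proof sketch.* We group rounds by the size $h$ of the deviation from $\theta$. The three terms of $B(h)$ come from the trivial bound, the single-window check and the cumulative check. Restarts cost $\alpha T$, and the first and last blocks cost an additional $k/\rho$. The full proof is in Appendix B. □

### 2.3 A Matching Lower Bound

**Theorem 2.4.** *There is an absolute $c>0$ such that the following holds. Let $p>0$, $1\le V\le T/k$ and $k/T\le\rho\le\sqrt{k/T}$. For every $\rho$-steady player, even one who knows $p$ and $V$, some environment with $\mathcal V^{(p)}\le V$ gives*

$$\mathbb E\,\mathcal R_T\ge c\,R^*(p,V,\rho)/\sqrt{\log T}.$$

The proof is in Appendix C. The two theorems have the following consequences.

**Corollary 2.5.**

1. *For $\rho=\sqrt{k/T}$, Algorithm 1 has regret $\tilde O\big(\sqrt{kT}+T(k\mathcal V^{(p)}/T)^{1/(p+2)}\big)$ for all $p\ge1$. In stationary environments it has $\sum_i\pi_t(i)\Delta(i)=O(\sqrt{k\log(T)/t})$ for all $t$. Each statement holds with probability at least $1-1/T$.*
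2. *Fix $k$ and let $p=1$. In the ranges of Theorem 2.4, the minimax regret of $\rho$-steady players is $\tilde\Theta(\min\{T,(VT/\rho^2)^{1/3}\})$.*
3. *Fix $k$ and $0<p<1$, and let $\rho=\sqrt{k/T}$. The minimax regret of $\rho$-steady players is*
$$\tilde\Theta\big(V^{\frac1{1+2p}}T^{\frac{1+3p}{2+4p}}\big)\ \text{ for }1\le V\le T^{1/4},\qquad\tilde\Theta\big(V^{1/3}T^{2/3}\big)\ \text{ for }T^{1/4}\le V\le T/k .$$

*Proof.* In (1), the first and third terms of $B(h)$ both equal $\alpha T$ at $h=\alpha$. The third is non-increasing in $h$, so $\Phi\le\alpha T$. The stationary claim follows from Eq. (2).

In (2), the third term does not depend on $h$, and it dominates $\alpha T$ and $k/\rho$. Choose $h$ so that $hT$ is the smaller of this term and $T$. Since $VT\rho\ge k$, the second term is then at least $1/k$ times the third.

In (3), the second term decreases in $h$ and the third increases. Their minimum is largest at $h\asymp\min\{1,(V^2/\sqrt T)^{1/(1+2p)}\}$. There it has the stated order, and $hT$ is at least of that order. This value also dominates $\alpha T+k/\rho$, up to constants. □

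For example, at $p=1/2$ and $V=1$, steadiness raises the regret from $T^{3/5}$ to $T^{5/8}$.

## A Analysis of the Statistical Test

We use Bernstein's inequality in the following form. A sum of independent centered variables, bounded by $c$ in absolute value and with total variance at most $v$, has absolute value at most $\sqrt{2v\tau}+c\tau$ with probability at least $1-2e^{-\tau}$.

*Proof of Claim 2.2.* Put $y_t=rf_t$, $\xi_t=Y_t-y_t$ and $F_b=\sum_{t\in b}y_t=sa_b$. Then

$$W_b=F_b^2-\sum_{t\in b}y_t^2+2\sum_{t\in b}\xi_t(F_b-y_t)+G_b,\qquad G_b=\Big(\sum_{t\in b}\xi_t\Big)^2-\sum_{t\in b}\xi_t^2 .$$

The linear terms are bounded by $4s$, and their total variance over $J$ is at most $8s\sum_bF_b^2+8ms^2$. By Bernstein's inequality, their sum is at most

$$4\Big(\tau s\sum_bF_b^2\Big)^{1/2}+4s\sqrt{m\tau}+4s\tau\le\frac14\sum_bF_b^2+O(\tau s\sqrt m)$$

in absolute value.

The $G_b$ are independent and centered, with $\mathbb EG_b^2\le2s^2$ and $|G_b|\le4T^2$. Apply Bernstein's inequality to $\sum\xi_t$ and to $\sum(\xi_t^2-\mathbb E\xi_t^2)$. This gives $|G_b|\le c'$ for some $c'=O(\tau(s+\tau))$, except with probability $4e^{-\tau}$.

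The truncated variable $G_b\mathbf 1\{|G_b|\le c'\}$ therefore has mean at most $16T^2e^{-\tau}\le1/T$ in absolute value. Applying Bernstein's inequality to the truncated variables gives $|\sum_bG_b|\le1+2s\sqrt{m\tau}+2c'\tau$.

The total failure probability is at most $(4+4m)e^{-\tau}\le8Te^{-\tau}$. Finally,

$$0\le\sum_{t\in b}y_t^2=\frac{F_b^2}{L}+r^2\sum_{t\in b}(f_t-a_b)^2\le\frac{F_b^2}2+\frac{s^2o_b^2}L .$$

For large enough $C_2$ we conclude that

$$\frac{s^2}4\sum_ba_b^2-\frac{s^2}L\sum_bo_b^2-\gamma(s\sqrt m+1)\ \le\ \sum_bW_b\ \le\ \frac{5s^2}4\sum_ba_b^2+\gamma(s\sqrt m+1).$$

The right inequality gives part 1, and the left gives part 2. □

## B Analysis of the Algorithm

For an interval $A$ of rounds, let $\operatorname{osc}(A)=\max_{t,t'\in A}\|\mu_t-\mu_{t'}\|_\infty$. The $p$-variations of disjoint intervals add up to at most $\mathcal V^{(p)}$, and hence so do the quantities $\operatorname{osc}(A)^p$.

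In every phase $C_1k\tau\le\kappa n\lambda^2\le2C_1k\tau$, and so

$$k/\beta\le n\lambda,\qquad n\beta^2\ge\kappa k.\tag{3}$$

A phase with $j\ge1$ follows a completed phase of length $n/4$. The planned lengths $n$ of all such phases therefore sum to at most $4T$. Each of them has $\beta\ge\sqrt{\kappa C_1k\tau/(4T)}\ge\rho/5$. Phase 0 has no monitors.

Within a phase, define

$$d_t(i)=\mu_t(i)-\theta(i),\qquad u_t=\max\{|d_t(i)|:\ |d_t(i)|\ge g(i)\}.$$

The set is nonempty, because some arm has $g=0$. Every arm satisfies $|d_t(i)|\le g(i)+u_t$. Thus, for all $i,i'$,

$$\mu_t(i)-\mu_t(i')=g(i)+d_t(i)-g(i')-d_t(i')\le2g(i)+2u_t.\tag{4}$$

A round has *level* $h$ if $u_t\in(h/2,h]$. We classify the windows of monitor $(h,L)$ as follows.

- A window is *rough* if its oscillation exceeds $h/4$.
- It is *visible* if it is not rough and contains a round of level $h$. Its *witness* is then a fixed arm attaining $u_t$ in the first such round. The witness has $g\le h$, so it is a possible target.
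- It is *hit* if it is visible and its target is its witness. In that case $|a_b|>h/4$.

**The good event.** Condition on the past at the start of a phase, and draw the coins and losses for all its planned rounds up to time $T$. Visibility is then deterministic, and visible windows are hit independently with probability at least $1/k$. Given the targets, each monitor's input meets the assumptions of Section 2.1, with $f_t$ equal to $d_t$ at the target.

Claim 2.2, Bernstein's inequality and a union bound show that the following hold in all phases, with probability at least $1-T^{-2}$.

- **(E1)** The conclusions of Claim 2.2 hold for every set that a monitor checks.
- **(E2)** For every monitor and every initial sequence of its windows, $N_{\rm vis}\le2k(N_{\rm hit}+2\tau)$, where these count the visible and hit windows.
- **(E3)** After a completed phase, the new $\theta(i)$ is within $6\sqrt{\lambda w(i)/C_1}$ of the phase average of $\mu_t(i)$.
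- **(E4)** The sum of $g(i_t)$ over the phase is $O(n\lambda)$.

For (E3), the summands are bounded by $1/(ne(i))$, their total variance is at most $1/(ne(i))$, and $\tau/(ne(i))\le4\lambda w(i)/C_1\le1$. For (E4), option 3 has $g\le\lambda$, while options 1 and 2 contribute at most $\beta/2$ per round in expectation.

We work on this event from now on.

**Lemma B.1.** *Let round $t$ lie in phase $j$ of a block whose oscillation up to $t$ is at most $2^{-j}/16$. Let $\Delta$ be the gaps of the block's first mean vector $\mu$, and put $\bar w(i)=\max\{\Delta(i),\lambda\}$. Then $|w(i)-\bar w(i)|\le\bar w(i)/4$ for every arm, and $|g(i)-\Delta(i)|\le\bar w(i)/4$ if $j\ge1$. Moreover, no monitor reports in round $t$.*

*Proof.* In phase 0 we have $w=\bar w=1$. For the subsequent phases up to $j$, we show by induction that

$$|\theta(i)-\mu(i)|\le\tfrac18\sqrt{\lambda\bar w(i)}\le\bar w(i)/8.\tag{5}$$

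Eq. (5) implies $|\min\theta-\min\mu|\le\lambda/8$, and hence the claims about $g$ and $w$.

Use primes for the next phase. From $w\le\frac54\bar w$, $\lambda=2\lambda'$ and $\bar w\le2\bar w'$ we get $\lambda w\le5\lambda'\bar w'$. The error in (E3) is thus at most $\frac1{16}\sqrt{\lambda'\bar w'}$. The drift adds at most $2^{-j}/16\le\lambda'/16$, which proves Eq. (5).

A target $i$ of monitor $(h,L)$ has $\bar w(i)\le4h/3$. Up to round $t$, its deviation from $\theta(i)$ is therefore at most $\frac18\sqrt{4\lambda h/3}+\lambda/16\le\delta$. Part 1 of Claim 2.2 applies. □

**Lemma B.2.** *In a stationary environment, Eq. (2) holds with probability at least $1-1/T$.*

*Proof.* By Lemma B.1 there is only one block. By Azuma's inequality, with probability at least $1-T^{-2}$, option 3 is selected at least $t/4$ times before every round $t\ge100\tau$.

Apply the guarantee of SE with $\zeta=T^{-2}$. Until SE is first overruled, its next arm in round $t$ has gap at most $\varepsilon_t$, provided $C_0$ is a large enough absolute constant. We also take $C_0$ large enough that $\varepsilon_t\ge1$ for $t<100\tau$.

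In phase 0 we have $g=0$. In later phases $t>n/4$, so $\varepsilon_t\le\lambda/2$, and Lemma B.1 gives $g\le3\lambda/4$ for the arm of SE. Hence SE is never overruled, and arms with gap above $\varepsilon_t$ are pulled only through options 1 and 2.

Since $\Delta(i)\le\frac43w(i)$, each of these two options has conditional expected regret at most $\beta/3$. Finally, $t\le4n/3$ gives

$$\beta=\kappa_1\sqrt{n_0/n}\le\sqrt{3\kappa_1C_1k\tau/t}=\rho\sqrt{T/(2t)}.\qquad\square$$

The next lemma bounds the cost of the deviations that go unreported.

**Lemma B.3.** *Consider a phase whose played rounds have $p$-variation $v$. Let $h\in[512\lambda,1]$ be a power of two, and let $N_h$ be the number of played rounds of level $h$. For every $L\in[k/(\kappa h^2),\infty]$,*

$$hN_h\lesssim n\lambda+n\sqrt{\frac k{\kappa L}}+h^{1-p}v\min\Big\{L,\frac1{\beta h}\Big\}.$$

*Proof.* Round a finite $L$ up to a power of two that is at least $16$. This changes it by a factor of at most $8$. Put $\eta=\sqrt{k/(\kappa L)}$, so that $\eta\le h$.

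Let $L_h$ be the smallest power of two with $rL_h\ge2^{11}\gamma/h^2$, where $r=\beta/(4Mh)$. Then $16\le L_h\lesssim1/(\beta h)$. Set $L'=\min\{L,L_h\}$.

Consider the $m$ windows of monitor $(h,L')$ that end strictly before the last played round of the phase. If $L'>T$, take $m=0$. These windows passed both individually and together, and at most $L'$ played rounds lie outside them. Among them, $N_{\rm rough}\le(4/h)^pv$ are rough. By (E2) and Eq. (3),

$$hN_h\le hL'(1+N_{\rm rough}+N_{\rm vis})\lesssim n\lambda+hL'N_{\rm rough}+khL'N_{\rm hit}.\tag{6}$$

The middle term has the required form. It remains to bound the last term, and we may assume $m\ge1$.

**Case $L'=L_h$.** Applied to a single window that is not rough, Eq. (1) gives

$$a_b^2\le\frac{h^2}{128}+\frac{h^2}{64}+\frac{h^2}{64}<\frac{h^2}{16}.$$

Hence $N_{\rm hit}=0$.

**Case $L'=L<L_h$.** Apply Eq. (1) to all $m\le n/L$ windows. We have $N_{\rm hit}\le16h^{-2}\sum_ba_b^2$, $\ \sum_bo_b^2\le mh^2+N_{\rm rough}$, and $s=\beta L/(4Mh)$. Therefore

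$$khLN_{\rm hit}\lesssim\frac k\beta\sqrt{\frac nL}+\frac{kh}{\beta^2L}+kn\lambda+\frac{khn}L+\frac{kN_{\rm rough}}h .$$

We bound the five terms.

- By Eq. (3), the first is at most $n\eta$ and the second is at most $n\eta^2$.
- Since $L<L_h$, we have $\lambda=\beta/\kappa\lesssim1/(\kappa hL)$. The third is thus $\lesssim n\eta^2/h\le n\eta$.
- The fourth is at most $n\eta^2$.
- Since $Lh^2\ge k$, the fifth is at most $hLN_{\rm rough}$.

As $\eta\le1$, substituting in Eq. (6) finishes the proof. □

**Lemma B.4.** *With $V=\mathcal V^{(p)}$, the sum $Z$ of $n\lambda$ over all phases satisfies $Z\lesssim k/\rho+\alpha T$.*

*Proof.* Within a block, $n\lambda=\sqrt{n_0n}$ doubles from phase to phase. It suffices to count the final phase of each block, for which $n\lambda\le\max\{n_0,2\sqrt{n_0T}\}$.

Every block has $n_0\lesssim k^2/(\rho^2T)\le k/\rho$. So the first and last blocks contribute $\lesssim k/\rho$.

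Every other block has $\kappa=1$ and ends with a report. By Lemma B.1, its oscillation exceeds $\lambda/16$, where $\lambda$ belongs to its final phase. In particular, there are no such blocks if $V=0$. Those with $\lambda\le\alpha$ contribute at most $4\alpha T$. There are at most $(16/\alpha)^pV$ with $\lambda>\alpha$, and each contributes $n_0/\lambda\lesssim k/\alpha$. Their total is $\lesssim kV/\alpha^{p+1}=\alpha T$. □

*Proof of Theorem 2.3.* The stationary claim is Lemma B.2. For the regret, let $H_h$ be the sum of $hN_h$ over the phases with $h\ge512\lambda$. Rounds counted in no $H_h$ have $u_t\le256\lambda$. By Eq. (4) and (E4),

$$\mathcal R_T\le O(Z)+2\sum_hH_h ,$$

where the sum has $O(\log T)$ terms. Trivially $H_h\le hT$.

Every block has $\kappa\ge\kappa_1$. Summing Lemma B.3 over phases gives, for every $L\ge k/(\kappa_1h^2)$,

$$H_h\lesssim Z+T\sqrt{\frac k{\kappa_1L}}+h^{1-p}V\min\Big\{L,\frac1{\rho h}\Big\}.$$

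The choice $L=\infty$ yields $H_h\lesssim Z+V/(\rho h^p)$. For $V>0$, we may instead choose $L$ so that $T\sqrt{k/(\kappa_1L)}=h^{1-p}VL$. Both sides then equal

$$\Big(\frac{kT^2Vh^{1-p}}{\kappa_1}\Big)^{1/3}\lesssim\Big(\frac{k^2VTh^{1-p}}{\rho^2}\Big)^{1/3}.$$

If this $L$ is below $k/(\kappa_1h^2)$, the common value exceeds $hT$, so it bounds $H_h$ anyway.

Thus $H_h\lesssim Z+B(h)$. Lemma B.4 and $\mathcal R_T\le T$ complete the proof. The good event does not depend on $p$. □

## C Analysis of the Lower Bound

The first lemma is the concatenation argument of [5], written for general $p$.

**Lemma C.1.** *Let $1\le V\le T/k$. Every player has expected regret $\Omega(\alpha T)$ in some environment with $\mathcal V^{(p)}\le V$.*

*Proof.* We use the standard bound from the proof of [3, Theorem 5.1]. Over $L\ge k$ rounds, suppose that the losses are fair Bernoulli variables, except that one uniformly random arm is better by $\frac14\sqrt{k/L}$. Then every player has expected regret $\Omega(\sqrt{kL})$.

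Since $\sqrt{k/T}\le\alpha\le1$, the length $L=\lceil k/\alpha^2\rceil$ lies in $[k,T]$. Concatenate $\lfloor T/L\rfloor$ independent copies, extending the last to time $T$. The $p$-variation is at most $(T/L)\alpha^p\le V$, and the expected regret is $\Omega(T\sqrt{k/L})=\Omega(\alpha T)$. □

Put $\varepsilon=\varepsilon_{T/2}$ and $K=k-1$. Fix a $\rho$-steady player and a number $h$ with $800\max\{\varepsilon,\rho\}\le h\le1$.

In the *null environment*, arm 1 has constant loss $1/2-h/8$, and the other arms have independent fair Bernoulli losses. Let $r=8\rho/h\le1/100$.

The *truncated player* imitates the given player, with one exception. At the first round $t>T/2$ with $\sum_{i\ge2}\pi_t(i)>r$, she switches permanently to arm 1. Let $G$ be the event that she never switches. In every environment the two players coincide on $G$. Since $h/8>\varepsilon$, steadiness gives $G$ probability at least $0.9$ in the null environment.

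We analyze the truncated player. She always has $\sum_{i\ge2}\pi_t(i)\le r$ for $t>T/2$.

**Lemma C.2.** *If $800\max\{\varepsilon,\rho\}\le1$, every $\rho$-steady player has expected regret $\Omega(\min\{T,k/\rho\})$ in some environment with $\mathcal V^{(p)}\le1$.*

*Proof.* Take $h=1$ and $L=\lfloor\min\{T/2,K/(20r)\}\rfloor$. In the null environment, some arm $i\ge2$ is pulled in the last $L$ rounds with probability at most $rL/K\le0.05$.

Lower the mean of that arm to $1/4$ in those rounds. The event that $G$ holds and $i$ is not pulled there has the same probability in both environments, namely at least $0.85$. On this event the regret is at least $L/8$. □

The next lemma is the main step. It loses no logarithmic factor.

**Lemma C.3.** *Let $p,\rho>0$, and suppose that $800\max\{\varepsilon,\rho\}\le h\le1$ and $400\le V/h^p\le B(h)/(16h)$. For every $\rho$-steady player, there is an environment with $\mathcal V^{(p)}\le V$ in which $\mathcal R_T\ge2^{-13}B(h)$ with probability at least $0.7$.*

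*Proof.* **The construction.** Put

$$\nu=\frac V{4h^p}\ge100,\qquad L=\Big\lfloor\frac{B(h)}{64h\nu}\Big\rfloor\ge1 .$$

Since $B(h)\le hT$, we have $\nu L\le T/64$. Hence we can place $m\ge T/(4L)$ disjoint windows of length $L$ after time $T/2$. Let $q=\nu/m$, so that $q\le4\nu L/T\le1/16$.

Start from the null environment and perturb each window independently with probability $q$. In a perturbed window, choose a uniform arm $i\ge2$ and a uniform sign, and set that arm's Bernoulli mean to $1/2\pm h/4$. All these choices are made before the game.

Let $P_0$ and $P_1$ be the laws of the truncated player's transcript, including her coins, in the null environment and in this random environment.

**The likelihood ratio.** Put $a=h/2$ and $\xi_t(i)=\mathbf 1\{i_t=i\}(2\ell_t(i)-1)$ for $i\ge2$. Within a window, let

$$\Lambda_t^\pm(i)=\prod_{t'\le t}\big(1\pm a\xi_{t'}(i)\big),\qquad\Lambda_t=\frac{\Lambda_t^++\Lambda_t^-}2,\qquad D_t=\frac{\Lambda_t^+-\Lambda_t^-}2,$$

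where the product runs over the rounds of that window. The perturbations are independent across windows, so $dP_1/dP_0=\prod_bQ_b$ with

$$Q_b=1+\frac qK\sum_{i\ge2}\big(\Lambda_{\rm end}(i)-1\big)\ge1-q .$$

Under $P_0$, the $\xi_t(i)$ are martingale differences with conditional second moments $\pi_t(i)$, and $\xi_t(i)\xi_t(i')=0$ for $i\ne i'$. Also

$$\Lambda_t(i)-\Lambda_{t-1}(i)=a\xi_t(i)D_{t-1}(i),\qquad D_t(i)-D_{t-1}(i)=a\xi_t(i)\Lambda_{t-1}(i).$$

Thus the processes $\Lambda_t(i)-1$ are centered martingales, orthogonal across arms, however the player adapts.

Let $X_t=\sum_i\mathbb E_0(\Lambda_t(i)-1)^2$ and $X'_t=\sum_i\mathbb E_0D_t(i)^2$. Both start at zero and are non-decreasing. Since $\sum_{i\ge2}\pi_t(i)\le r$ and $\Lambda^2\le2+2(\Lambda-1)^2$,

$$X_t-X_{t-1}\le a^2rX'_{t-1},\qquad X'_t-X'_{t-1}\le2a^2r(1+X_{t-1}).$$

Put $z=a^2rL=2\rho hL$. The bound $B(h)\le V/(\rho h^p)$ gives $z\le1/8$. At the end of the window we have $X\le zX'\le2z^2(1+X)$, so $X\le4z^2$. Hence $\mathbb E_0Q_b=1$ and $\mathbb E_0(Q_b-1)^2\le4z^2q^2/K^2$.

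Using $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and then the third term of $B(h)$, we obtain

$$\mathrm{KL}(P_0\|P_1)\le\frac{4mz^2q^2}{K^2}\le\frac{64\rho^2h^2\nu^2L^3}{K^2T}\le\frac{\rho^2B(h)^3}{2^{12}h\nu K^2T}\le\frac{k^2}{2^{10}K^2}\le\frac1{256}.$$

By Pinsker's inequality, $P_1(G)\ge0.85$.

**The regret.** Let $U$ count the perturbed windows, and let $U^-$ count those with a negative sign. They are binomial with means $\nu$ and $\nu/2$. By Chebyshev's inequality, $U\le2\nu$ and $U^-\ge\nu/4$ both hold except with probability $9/\nu\le0.09$.

In each fixed environment, the truncated player pulls an arm other than 1 with probability at most $r$ in each late round. The expected number of such pulls in negative windows is therefore at most $r\nu L/2\le\nu L/200$. This number exceeds $\nu L/8$ with probability at most $0.04$.

So, with probability at least $0.7$, the event $G$ holds, $U\le2\nu$, and arm 1 is pulled at least $\nu L/8$ times in negative windows. Each such pull costs $h/8$. The original player then has

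$$\mathcal R_T\ge h\nu L/64\ge2^{-13}B(h).$$

By averaging, this happens with probability at least $0.7$ in some fixed environment with $U\le2\nu$. That environment has at most $4\nu$ change points, and any two of its mean vectors differ by at most $h/2$. Hence $\mathcal V^{(p)}\le4\nu h^p=V$. □

*Proof of Theorem 2.4.* We have $\rho\le\varepsilon$ and $\varepsilon=O(\alpha\sqrt{\log T})$. If $800\varepsilon>1$, then $T=O(\alpha T\sqrt{\log T})$, and Lemma C.1 suffices.

Otherwise, Lemmas C.1 and C.2 supply the terms $\alpha T$ and $\min\{T,k/\rho\}$. Lemma C.3 supplies $B(h)$ unless one of its hypotheses fails, and in each such case $B(h)$ is covered by the other two terms.

- If $h<800\varepsilon$, then $B(h)\le800\varepsilon T=O(\alpha T\sqrt{\log T})$.
- If $V/h^p<400$, then $B(h)\le\min\{T,400/\rho\}$.
- If $V/h^p>B(h)/(16h)$, then $B(h)\le\min\{hT,16V/h^p\}\le16\alpha T$. For the last step, use the first term when $h\le\alpha$, and $V/\alpha^p=\alpha^2T/k$ when $h>\alpha$. □

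## D Discussion and Conclusion

For the variation $\mathcal V_T$, the bins of [2] can be removed at only a logarithmic cost in the optimal regret. The exploration rate cannot then be lowered much, even if one only wants sublinear regret under sublinear variation. Take two arms and $2/T\le\rho=o(T^{-1/2})$. For large $T$, Lemma C.3 with $p=h=1$ and $V=\max\{400,\rho^2T^2\}=o(T)$ forces linear regret on every $\rho$-steady player.

We have not optimized the constants or the logarithmic factors in Algorithm 1, and they are large. The matching bounds do not cover $V<1$ or $\rho>\sqrt{k/T}$. It would also be interesting to know whether collisions can replace replays in linear and contextual bandits.
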